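# THE LARGEST EIGENVALUE OF ANDREI'S SCALED BFGS MATRICES WITH SEVERAL UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the eigenvalue study of Andrei's scaled conjugate gradient algorithms extends from one BFGS update to $m$ updates. Consider uniformly convex functions with Lipschitz gradient and condition number $\kappa$, in unrestricted dimension. For fixed $m$ and $\kappa\to\infty$, the worst-case exponent of $\kappa$ in the largest eigenvalue is $\log_\varphi(m\ln(m+1))$ up to an absolute additive constant, where $\varphi$ is the golden ratio. The lower bound uses exact line searches. The upper bound holds for all steplengths that do not increase the objective function.

**Key words:** *unconstrained optimization, scaled conjugate gradient algorithm, limited memory BFGS update, eigenvalue, lower bound*

**Mathematics Subject Classification:** *65K05, 90C53, 15A18*

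## 1 Introduction

Algorithms that store only a few vectors are the usual tools for large problems of the form

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth. Building on the work of Shanno [12], Andrei [1, 2] developed scaled conjugate gradient algorithms with the iteration

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad d_k=-Q_kg_k,\tag{1.2}$$

where $g_k=\nabla f(x_k)$. Put $y_k=g_{k+1}-g_k$. The matrix $Q_k$ results from applying the BFGS update

$$H\mapsto PHP^T+\frac{ss^T}{s^Ty},\qquad P=I-\frac{sy^T}{s^Ty},\tag{1.3}$$

with the pair $(s_{k-1},y_{k-1})$ to $\theta_kI$, where

$$\theta_k=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}}.\tag{1.4}$$

The steplength satisfies the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\qquad 0<\delta<\sigma<1.\tag{1.5}$$

Let $f$ be uniformly convex with modulus $\mu$, let its gradient be $L$-Lipschitz, and put $\kappa=L/\mu$. Babaie-Kafaki [4] computed the sum and the product of the two nontrivial eigenvalues of $Q_k$. He thereby removed the dimension from the constant obtained in [3] for the sufficient descent condition

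$$g_k^Td_k\le-c\|g_k\|^2.\tag{1.6}$$

His formulas confine the whole spectrum of $\mu Q_k$, up to constant factors, between two fixed powers of $\kappa$.

We ask how much of this survives when more pairs are used. From now on, $Q_k$ is obtained from $\theta_kI$ by successive updates with the pairs $(s_i,y_i)$, $\max\{0,k-m\}\le i<k$. This is the limited memory scheme of [9, 11], and $m=1$ is the case studied in [4].

For the smallest eigenvalue little changes: (1.6) holds with $c=1/((m+1)L)$; see [14, Lemma 4]. For the largest eigenvalue, the best published bounds known to us are exponential in $m$. The trace and determinant argument of [9] depends on $n$. Dimension-free bounds were given by Gower, Goldfarb and Richtárik [7], by Zhao, Haskell and Tan [14], and recently, for a safeguarded method, by Li [8]. The bound of [14] has order $\kappa^m/\mu$. These estimates do not use the relation between $s_k$ and $Q_kg_k$.

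Here we find the true exponent up to an absolute additive constant. Put

$$E(m)=\log_\varphi\big(m\ln(m+1)\big),\qquad \varphi=\frac{1+\sqrt5}{2}.$$

Fix Wolfe parameters with $\delta\le1/2$. Let $M(m,\kappa)$ be the supremum of $\mu\lambda_{\max}(Q_k)$ over all dimensions, all functions as above, all runs of (1.2)–(1.5), and all $k$. We prove that

$$c_m\,\kappa^{E(m)-C}\le M(m,\kappa)\le\big((m+1)^2\kappa\big)^{E(m)+C},\tag{1.7}$$

where $C$ is absolute and $c_m>0$ depends only on $m$. The lower bound holds for $\kappa$ sufficiently large in terms of $m$ (Theorem 2.5). The upper bound holds for all $m$ and $\kappa$ (Theorem 3.2).

## 2 On the Growth of the Largest Eigenvalue under Exact Line Searches

We begin with the preliminaries needed for the example. Norms are Euclidean or spectral, and $\preceq$ is the semidefinite order.

**Assumption 2.1.** The function $f$ is differentiable on $\mathbb R^n$, and there are constants $0<\mu\le L$ such that, for all $x,x'$,

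$$(\nabla f(x)-\nabla f(x'))^T(x-x')\ge\mu\|x-x'\|^2,\qquad\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|.$$

By this assumption and [10, Theorem 2.1.5],

$$\mu\|s_k\|^2\le s_k^Ty_k\le L\|s_k\|^2,\qquad\|y_k\|^2\le Ls_k^Ty_k.\tag{2.1}$$

Thus (1.4) lies in $[1/L,1/\mu]$. We take $\theta_0$ in the same interval; its value only rescales $\alpha_0$.

Two properties of (1.3) will be used repeatedly. First, a fixed list of updates acts as

$$H\mapsto THT^T+S,\qquad S\succeq0,\tag{2.2}$$

where $T$ is the product of the matrices $P$. Second, one update $H\mapsto H_+$ satisfies

$$H_+^{-1}=H^{-1}-\frac{H^{-1}ss^TH^{-1}}{s^TH^{-1}s}+\frac{yy^T}{s^Ty}\preceq H^{-1}+\frac{\|y\|^2}{s^Ty}I.\tag{2.3}$$

For triples $(x_i,g_i,f_i)$, write $D_{ij}=f_j-f_i-g_i^T(x_j-x_i)$. Taylor, Hendrickx and Glineur [13, Theorem 4] proved the following for $\mu<L$. Finitely many triples are points, gradients and values of a function satisfying Assumption 2.1 if and only if, for all $i,j$,

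$$2\Big(1-\frac\mu L\Big)D_{ij}\ge\frac{\|g_i-g_j\|^2}{L}+\mu\|x_i-x_j\|^2-\frac{2\mu}L(g_i-g_j)^T(x_i-x_j).$$

This theorem was used to construct conjugate gradient examples in [6]. The last inner product equals $D_{ij}+D_{ji}$. So, when $L\ge2\mu$, it is enough that

$$D_{ij}>\mu\|x_i-x_j\|^2+\frac{\|g_i-g_j\|^2}{L}\qquad(i\ne j).\tag{2.4}$$

**Definition 2.2.** An *episode* is a list of triples $(x_i,g_i,f_i)$, $0\le i\le l$, that satisfies (2.4), $g_l=0$, and

$$g_{i+1}^Ts_i=0,\qquad f_{i+1}-f_i=\tfrac12g_i^Ts_i,\qquad\text{where }s_i=x_{i+1}-x_i.$$

Episodes can be joined by placing each on a much smaller scale than the preceding one.

**Lemma 2.3.** *Let $L\ge2\mu$, and number the steps of finitely many episodes consecutively from $0$ to $N$. Let $\bar g_k$, $\bar s_k$ and $\bar y_k$ be the initial gradient, the displacement and the gradient change of step $k$ within its episode. Form $\bar Q_k$ from these pairs, using (1.4). Suppose that $\bar s_k=-\alpha_k\bar Q_k\bar g_k$ with $\alpha_k>0$, and that the first gradient of each episode is orthogonal to the preceding step.*

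*Then there are functions satisfying Assumption 2.1, and runs on them with exact line searches, for which $Q_N$ and $g_N/\|g_N\|$ are arbitrarily close to $\bar Q_N$ and $\bar g_N/\|\bar g_N\|$. These runs satisfy (1.5) whenever $\delta\le1/2$.*

*Proof.* Let step $k$ belong to episode number $\iota(k)$, where $\iota(0)=0$. For $\varepsilon>0$, start from $x_0=0$, $f_0=0$, $g_0=\bar g_0$, and set

$$s_k=-\alpha_kQ_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad f_{k+1}=f_k+\tfrac12g_k^Ts_k.$$

For $k<N$, let $g_{k+1}$ be the orthogonal projection of $\varepsilon^{\iota(k+1)}\bar g_{k+1}$ onto $s_k^\perp$. Put $g_{N+1}=0$.

Neither (1.3) nor (1.4) changes when a pair is multiplied by a positive number. Hence, by induction on $k$, as $\varepsilon\to0$,

$$Q_k\to\bar Q_k,\qquad\varepsilon^{-\iota(k)}(g_k,s_k,y_k)\to(\bar g_k,\bar s_k,\bar y_k).$$

For $i<j$, divide the two inequalities (2.4) for this pair of indices by $\varepsilon^{2\iota(i)}$. In the limit they become the inequalities for two distinct points of episode $\iota(i)$. The second point is the endpoint of that episode if $j$ lies beyond it. So (2.4) holds for small $\varepsilon$, and an interpolating function exists. The equalities $g_{k+1}^Ts_k=0$ and $f_{k+1}-f_k=\frac12g_k^Ts_k$ give the claims about the line searches. □

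The episodes will be arranged along rooted trees. Let $\mathcal T_0$ be a single vertex. To obtain $\mathcal T_{j+1}$, take a copy $U$ of $\mathcal T_j$ and a copy $V$ of $\mathcal T_i$, where

$$i=j\quad\text{if }j\le1,\qquad i=j-1\quad\text{if }j\ge2,\tag{2.5}$$

and make the root of $U$ a child of the root of $V$. We call this operation a *merge* and name it after the root of $U$. The tree $\mathcal T_j$ has between $\varphi^j$ and $2\varphi^j$ vertices, and each vertex other than the root names exactly one merge.

A *schedule* is an ordering of the vertices, with the root last, in which each merge follows all the merges that build its two inputs. Its *width* is the largest difference between the positions of a vertex and its parent.

**Lemma 2.4.** *For $J\ge1$, the tree $\mathcal T_J$ has a schedule of width $O(\varphi^J/J)$.*

*Proof.* We may assume that $J\ge10$. Put $r=\lceil J/2\rceil$ and $l=\lfloor J/10\rfloor$. Undo merges until all pieces are copies of $\mathcal T_r$ or $\mathcal T_{r-1}$. There are $O(\varphi^{J-r})$ pieces. Label them cyclically with $1,\dots,l$. Define the *class* of a vertex as the smaller of the label of its piece and its depth in that piece.

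List the vertices by decreasing class, breaking ties according to any fixed schedule. The undone merges and the root have class $0$. Any other merge depends only on merges of the same piece whose depth is at least its own. So the list is a schedule. The classes of a vertex and its parent differ by at most one. It therefore suffices to show that each class has $O(\varphi^J/J)$ vertices.

The pieces with a given label contain $O(\varphi^J/l+\varphi^r)$ vertices. All other vertices of the corresponding class, and all vertices of class $0$, have depth at most $l$ in their pieces. Let $Z_j$ be the sum of $2^{-\text{depth}}$ over $\mathcal T_j$. Then $Z_{j+1}=Z_j/2+Z_{j-1}$ for $j\ge2$, so $Z_j=O(1.3^j)$. Since $l\le r/5$, a piece has $O(2^l1.3^r)=O(1.5^r)$ vertices of depth at most $l$. Their total number is $O(\varphi^J(1.5/\varphi)^r)=O(\varphi^J/J)$. □

Now we can construct the example.

**Theorem 2.5.** *There is an absolute constant $C$, and for each $m\ge1$ there are constants $c_m,\kappa_m>0$, with the following property. Whenever $\kappa=L/\mu\ge\kappa_m$, there are a function of $O(m\ln(m+1))$ variables satisfying Assumption 2.1 and a starting point such that the method with $m$ updates, scaling (1.4) and exact line searches reaches an iterate with*

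$$g_k^TQ_kg_k\ge\frac{c_m}{\mu}\,\kappa^{E(m)-C}\|g_k\|^2>0.$$

*All steps of this run satisfy (1.5) whenever $\delta\le1/2$.*

*Proof.* For bounded $m$, choose $C\ge E(m)+1$ and take $f(x)=\mu\|x\|^2/2$ and $k=0$. So let $m$ be large. By Lemma 2.4, there is an integer $J=E(m)-O(1)$ for which $\mathcal T_J$ has a schedule of width at most $m/15$.

Let $z\ge1$. In this proof, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $m$. Each list of triples below will satisfy

$$D_{ij}>0,\qquad\|x_i-x_j\|^2+z^{-2}\|g_i-g_j\|^2\lesssim D_{ij}\qquad(i\neq j).\tag{2.6}$$

These lists are then episodes for $\mu=1/C_m$ and $L=C_mz^2$, with $C_m$ large enough. Multiplying $f$ by a constant gives any other $\mu$ with the same $\kappa=C_m^2z^2$. By Lemma 2.3, it suffices to arrange episodes that meet its hypotheses and have $\bar g_N^T\bar Q_N\bar g_N\gtrsim z^{2J}\|\bar g_N\|^2$. We omit the bars.

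*Step 1: the timetable.* Assign times $\tau_1<\tau_2<\cdots$ to the vertices in the order of the schedule, so that $\tau_1=m+1$ and

$$8\le\tau_{l+1}-\tau_l\le15,\qquad|\tau_{l+1}-m-\tau_{l'}|>3\quad(l'\le l).$$

This is possible because the second condition excludes runs of seven integers, no two of which overlap or are adjacent. The intervals $[\tau_l-1,\tau_l+2]$ and their translates by $-m$ are then pairwise disjoint. The time of a parent exceeds that of its child by at least $8$ and at most $m$.

The steps are assigned as follows. Here $\tau$ is the time of a vertex, and $e$ always denotes a coordinate vector not used before.

- Step $\tau-m-1$ is the *marker* of the vertex: a one-step episode with gradient $-z^2e$ and displacement $e$.
- If the vertex is not the root, steps $\tau,\tau+1,\tau+2$ form the episode of its merge, given in Step 3.
- If the vertex is the root, step $N=\tau$ is the final episode, given in Step 5.
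- Every other step is a *filler*: a one-step episode with gradient $-e$ and displacement $e$.

Markers and fillers satisfy (2.6) and follow the direction $-Q_kg_k$, since $Q_ke=\theta_ke$. Steps $\tau-1$, $\tau-m$ and $\tau-m+1$ are fillers. In particular, $\theta_\tau=1$.

Every episode except the last will start with a gradient along a new coordinate, and the last follows a filler whose coordinate it does not use. So the orthogonality hypothesis of Lemma 2.3 holds. The number of coordinates is $O(m+\varphi^J)=O(m\ln(m+1))$.

*Step 2: the induction hypothesis.* Let $U$ be a copy of $\mathcal T_j$ occurring in the construction of $\mathcal T_J$. Its *block* is the span of the coordinates used by its markers and merges. Let $K_U(h)$ be the matrix on this block obtained from $I$ by the updates of those markers and merges whose step indices are at least $h$. Let $\beta_U$ be the index of the marker of the root of $U$.

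We show that the block contains a coordinate vector $e_U$ and a vector $w_U$ such that

$$\begin{gathered}\|K_U(h)\|\lesssim z^{2j-2}\quad\text{and}\quad K_U(h)\succeq z^{-2}w_Uw_U^T\qquad(h\le\beta_U),\\ K_U(\beta_U+1)\succeq w_Uw_U^T,\qquad|e_U^Tw_U|\gtrsim z^j.\end{gathered}\tag{2.7}$$

Thus the block grows by a factor of order $z^2$ when the marker of its root leaves the memory. For $j=0$, take both vectors equal to the coordinate vector of the marker.

All pairs satisfy $\|y\|^2\lesssim z^2s^Ty$ by (2.6). By (2.3), every intermediate matrix in the formation of $K_U(\beta_U)$ therefore has smallest eigenvalue $\gtrsim z^{-2}$. By (2.2), it follows that (2.7) implies

$$\|K_U(h)\|\lesssim z^{2j}\qquad\text{for every }h.\tag{2.8}$$

*Step 3: the episode of a merge.* Let $U$ and $V$, as in (2.5), be merged at time $\tau$. The timetable gives

$$\beta_U+1=\tau-m\le\beta_V<\tau.$$

On the two blocks, $Q_\tau$ acts as $K=K_U(\tau-m)\oplus K_V(\tau-m)$. On a new coordinate $e$ it acts as the identity. Define

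$$\zeta=z^{i-j}e_U+ze_V,\qquad q=\zeta^TK\zeta,\qquad q_V=z^2e_V^TKe_V,$$

$$p=\frac{K\zeta}{q},\quad r=\frac{zKe_V}{q_V},\quad\chi=\frac{ze_V}{q_V}-\frac\zeta q,\quad\xi=\frac1{q_V}-\frac1q,\quad\nu=\frac1{1+\|p\|^2}.$$

Since $K$ is block diagonal,

$$\zeta^Tp=\zeta^Tr=1,\qquad K\chi=r-p,\qquad\chi^Tp=0,\qquad\chi^Tr=\xi.\tag{2.9}$$

From (2.7) and (2.8),

$$\begin{gathered}q\asymp q_V\asymp z^{2i},\qquad\|p\|\asymp e_U^Tp\asymp z^{j-i},\\ \|r\|\lesssim z^{-1},\qquad\|\chi\|\lesssim z^{1-2i},\qquad0\le\xi\lesssim z^{-2i}.\end{gathered}\tag{2.10}$$

With indices local to the episode, its gradients and displacements are

$$\begin{aligned}g_0&=-e,&s_0&=e,\\ g_1&=\zeta,&s_1&=\nu(e-p),\\ g_2&=e+\zeta+\chi,\qquad&s_2&=\tfrac12\big(\xi(e-p)-r\big),\end{aligned}$$

and $g_3=0$. By (2.9), $g_{l+1}^Ts_l=0$ for each $l$, and

$$\big(y_l^Ts_{l'}\big)_{l,l'=0}^2=\begin{pmatrix}1&0&-\frac12\\1&\nu&0\\-1&0&\frac{1+\xi}2\end{pmatrix}.\tag{2.11}$$

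We first check the directions. Since $\|s_0\|^2=1$ and $\|s_1\|^2=\nu$, the scaling (1.4) equals $1$ at all three steps. The two pairs discarded in between are fillers. Hence, on the span of $e$ and the two blocks, the three matrices are $H_0=K\oplus1$ and its successive updates $H_1,H_2$. With $P_0=I-e(e+\zeta)^T$ and $P_1=I-(e-p)(e+\chi)^T$, we get

$$H_0g_0=-e,\qquad H_1g_1=P_0K\zeta=q(p-e),$$

$$H_2g_2=P_1H_1(y_0+\chi)=P_1(e+r-p)=r-\xi(e-p).$$

So each $s_l$ is a positive multiple of $-H_lg_l$.

Next we check (2.6). For $a<b$, Definition 2.2 gives

$$D_{ab}=\frac12\sum_{a\le l<b}y_l^Ts_l+\sum_{a\le l<l'<b}y_l^Ts_{l'},$$

and $D_{ba}$ is the same expression with $y_{l'}^Ts_l$ in the second sum. By (2.11), all these quantities are at least $1/4$, except for $D_{12}=D_{21}=\nu/2$. By (2.5) and (2.10), $\xi\|p\|\lesssim z^{j-3i}\le1$. Hence $\|s_l\|\lesssim1$ and $\|y_l\|\lesssim z$ for all $l$. For the exceptional pair, $\|s_1\|^2=\nu$ and

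$$\|y_1\|^2\lesssim1+z^{2-4i}\lesssim z^{2-2(j-i)}\asymp z^2\nu.$$

This proves (2.6).

*Step 4: the induction step.* Write the three updates in the form (2.2), with $T=P_2P_1P_0$. Then $Te=0$. For $w$ in the sum of the two blocks, (2.9) gives

$$Tw=w-(\zeta^Tw)p-\frac{\chi^Tw}{1+\xi}(e-p+r).\tag{2.12}$$

On the block of $U$ we have $\chi^Tw=-\zeta^Tw/q$, so $\|Tw\|\lesssim\|w\|$. On the block of $V$ we have $\chi^Tw=\xi\zeta^Tw$, so $\|Tw\|\lesssim z^{j-i+1}\|w\|$. Moreover, $P_2P_1e=p+2s_2/(1+\xi)$ and $P_2s_1=s_1$, which gives $\|S\|\lesssim z^{2(j-i)}$.

The merged tree $W$ has $\beta_W=\beta_V$. For $h\le\beta_W+1\le\tau$,

$$K_W(h)=T\big(K_U(h)\oplus K_V(h)\oplus1\big)T^T+S.$$

Using (2.8) for $U$ and (2.7) for $V$, we obtain $\|K_W(h)\|\lesssim z^{2j}$ for $h\le\beta_W$. Put $e_W=e_U$ and $w_W=Tw_V$. The two semidefinite inequalities in (2.7) pass from $V$ to $W$. Finally, (2.12) gives

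$$|e_W^Tw_W|=\frac{z\,|e_V^Tw_V|\,e_U^Tp}{1+\xi}\gtrsim z\cdot z^i\cdot z^{j-i}=z^{j+1}.$$

So (2.7) holds for $W$, with $j+1$ in place of $j$.

*Step 5: the final episode.* Let $U=\mathcal T_J$. On its block, $Q_N$ acts as $K=K_U(\beta_U+1)$, and $e_U^TKe_U\asymp\|K\|\asymp z^{2J}$. Take the one-step episode with gradient $e_U$ and displacement $-Ke_U/(e_U^TKe_U)$. It satisfies (2.6), follows the direction $-Q_Ng_N$, and has $g_N^TQ_Ng_N\gtrsim z^{2J}\|g_N\|^2$. □

## 3 On the Optimality of the Exponent

In the example, blocks of sizes $\kappa^j$ and $\kappa^{j-1}$ are consumed to produce one of size $\kappa^{j+1}$. We show that no run can do essentially better. As in the analysis of Byrd and Nocedal [5], the potential is built from logarithms of determinants. Here we need one determinant for each scale of eigenvalues.

Fix $\omega>1$. For $Y\succeq0$, define a function of a real variable $t$ by

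$$\Psi(Y)=\log_\omega\det(I+\omega^{-t}Y).$$

It is nonnegative, nondecreasing in $Y$ and nonincreasing in $t$. Also, $\Psi(FF^T)=\Psi(F^TF)$. For a unit vector $u$, let $\Pi_u=I-uu^T$.

**Lemma 3.1.** *Let $Y\succeq0$ have order $n$, and let $u$ be a unit vector.*

*(a) $\Psi(Y+ww^T)=\Psi(Y)+\log_\omega\big(1+w^T(\omega^tI+Y)^{-1}w\big)$. Also, $\Psi(Y+cI)\le\Psi(Y)+nc\,\omega^{-t}/\ln\omega$ for $c\ge0$.*

*(b) $\Psi(\Pi_uY\Pi_u)=\Psi(Y)+\log_\omega\big(u^T(I+\omega^{-t}Y)^{-1}u\big)\le\Psi(Y)$.*

*(c) If $\tilde F-F$ has rank at most one, then $\Psi(\tilde F\tilde F^T)\le\Psi(FF^T)+2\log_\omega\big(1+\omega^{-t/2}\|\tilde F-F\|\big)$.*

*(d) If $u^Tv=1$ and $P=I-uv^T$, then $\Psi(PYP^T)\le\Psi(\Pi_uY\Pi_u)+\log_\omega\|v\|^2$.*

*Proof.* Part (a) follows from the determinant formula for a rank one update, and (b) is Cramer's rule.

For (c), the matrix $(I+\omega^{-t}FF^T)^{-1/2}[\,I,\ \omega^{-t/2}F\,]$ has orthonormal rows. Replace $F$ by $\tilde F$ in the second factor. This perturbation has rank at most one, so at most one singular value exceeds $1$, and that one is at most $1+\omega^{-t/2}\|\tilde F-F\|$.

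For (d), put $F=\Pi_uY^{1/2}$ and $w=F^T(v-u)$. Then $PY^{1/2}=PF$ and $F^TP^TPF=F^TF+ww^T$. Apply (a), noting that $w^T(\omega^tI+F^TF)^{-1}w\le\|v-u\|^2=\|v\|^2-1$. □

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 2.1 holds. Run (1.2) with $m$ updates, with any scalings $\theta_k\in[1/L,1/\mu]$, and with any positive steplengths such that $f(x_{k+1})\le f(x_k)$, stopping if the gradient vanishes. Then, for every $k$,*

$$\lambda_{\max}(Q_k)\le\frac1\mu\big((m+1)^2\kappa\big)^{E(m)+C}.$$

*Proof.* Dividing $f$ by $\mu$, we may assume that $\mu=1$ and $L=\kappa$. The letter $C$ denotes absolute constants.

*Step 1: a comparison matrix.* Put $u_k=d_k/\|d_k\|$, $v_k=y_k/(u_k^Ty_k)$ and $P_k=I-u_kv_k^T$. By (2.1), $\|P_k\|^2\le\|v_k\|^2\le\kappa$. Let $T_{ik}=P_{k-1}\cdots P_i$, with $T_{kk}=I$. With sums over $\max\{0,k-m\}\le i\le k$, we have

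$$Q_k\preceq\sum_iT_{ik}T_{ik}^T\preceq(m+1)^2\kappa\,Q_k.\tag{3.1}$$

The first inequality follows by expanding (1.3). The second follows from (2.2), because (2.3) shows that every intermediate matrix is at least $I/((m+1)\kappa)$. In particular, $\|Q_k\|\le(m+1)\kappa^m$. This proves the theorem for bounded $m$, so we assume that $m$ is large. Set

$$\eta=\frac1{\ln m},\qquad\omega=\big((m+1)^2\kappa\big)^{1/(1-\eta)},\qquad\vartheta=\omega^\eta,\qquad\rho=\omega^{-\eta/m},$$

and $G_k=\vartheta\sum_i\rho^{k-i}T_{ik}T_{ik}^T$. Then $1/\ln\omega\le\eta$, and

$$Q_k\preceq G_k\preceq\omega Q_k.\tag{3.2}$$

Let $\hat G_k$ be $\rho G_k$, with its oldest term removed if $k\ge m$. Then

$$G_{k+1}=P_k\hat G_kP_k^T+\vartheta I,\qquad\rho\vartheta I\preceq\hat G_k\preceq\rho G_k.\tag{3.3}$$

We shall bound $Q_{N+1}$ for a given $N\ge0$, using only the iterations from $k_0=\max\{0,N-m^3\}$ on. The steps and gradients involved span a space of dimension at most $3m^3$. All matrices below preserve this space and its orthogonal complement, on which $Q_{N+1}=\theta_{N+1}I$. So we may assume that $n\le3m^3\le\omega^2$.

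*Step 2: the potential.* Let $a\in[3/2,\varphi)$, to be fixed in Step 4. No constant below depends on $a$. Define

$$\Phi(Y,u)=\min\{\Psi(Y),\ \Psi(\Pi_uY\Pi_u)+1\},$$

$$\Theta(Y,u)=(\ln a)^2\int_{-\infty}^\infty\big[\Psi(Y)+\varphi\,\Phi(Y,u)\big](\max\{t,4\})\,a^t\,dt.$$

The potential $\Theta$ is nondecreasing in $Y$. Multiplying $Y$ by $\rho$ shifts the argument of the bracket by $\eta/m$. Since the bracket is nonincreasing in $t$,

$$\Theta(\rho Y,u)\le a^{-\eta/m}\Theta(Y,u).\tag{3.4}$$

Let $R_k=I-d_kg_k^T/(g_k^Td_k)$ and $\Theta_k=\Theta(R_kG_kR_k^T,u_k)$. We claim that

$$\Theta_{k+1}\le a^{-\eta/m}\Theta_k+C\qquad(k_0\le k<N).\tag{3.5}$$

We drop the index $k$ and write $+$ for $k+1$. Put $X=R\hat GR^T$. Then $Xg=0$, and $G_+=PXP^T+\vartheta I$ because $PR=P$. By (3.3) and (3.4), it suffices to prove that $\Theta_+\le\Theta(X,u)+C$.

*Step 3: the effect of one iteration.* Abbreviate

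$$A=\Psi(X),\qquad B=\Psi(\Pi_uX\Pi_u),\qquad\Phi=\min\{A,B+1\},\qquad\Gamma=\Psi(G_+).$$

Define $A_+,B_+,\Phi_+$ in the same way from $R_+G_+R_+^T$ and $u_+$.

Let $c=-u^Tg>0$ and $\gamma=g_+^TQ_+g_+$. Put $F=[\,PX^{1/2},\ \sqrt\vartheta I\,]$, so that $G_+=FF^T$. Since $P^Tg_+=P^Tg=g+cv$, we have

$$b:=\frac{F^Tg_+}c=\begin{pmatrix}X^{1/2}v\\ \sqrt\vartheta\,g_+/c\end{pmatrix},\qquad F_1:=F+ub^T=\big[\,X^{1/2},\ \sqrt\vartheta\,(I+ug_+^T/c)\,\big].$$

Define real numbers $q,\ell,\lambda$ by

$$\omega^{q+1}=\|b\|^2,\qquad\omega^\ell=\|d_+\|^2/\gamma,\qquad\lambda=\max\{q,\ell\}.$$

By (3.2),

$$R_+F-F=\frac c\gamma\,d_+b^T,\qquad\|R_+F-F\|^2=\frac{\|d_+\|^2\,g_+^TG_+g_+}{\gamma^2}\le\omega^{\ell+1}.\tag{3.6}$$

For real $r$, put

$$h_r(t)=\max\{r-t,0\},\qquad\Lambda_r=h_{r+1}-2h_r=\min\{h_{r+1},1-h_r\}.$$

We write $\psi_1\sqsubseteq\psi_2$ if, for all $t\ge4$,

$$\psi_1(t)\le\psi_2(t)+C\eta\min\{1,\omega^{(\bar\lambda-t)/2}\},\qquad\bar\lambda=\max\{\lambda+1,4\}.\tag{3.7}$$

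By Lemma 3.1(a), adding $2\vartheta I$ changes $\Psi$ only within this error. By Lemma 3.1(c), a rank one change of a factor, of norm at most $2\omega^{r/2}$ with $r\le\lambda+1$, increases $\Psi$ by $\sqsubseteq h_r$. We now prove four estimates.

(i) $\Psi(F_1F_1^T)\sqsubseteq A$.

We have $F_1F_1^T\preceq X+2\vartheta I+2ww^T$, where $w=\sqrt\vartheta\,\|g_+\|u/c$. Let $\|\cdot\|_*$ be the norm given by $(\omega^tI+X)^{-1}$. Since $\|w\|\le\|b\|$, we have $\|w\|_*^2\le\omega^{q+1-t}$.

For a second bound, note that $0\ge f(x_+)-f(x)\ge g^Ts+\|s\|^2/2$. Hence $s^Ty\le2\kappa|g^Ts|$, and so $\|y\|/c\le2\kappa^{3/2}$. Also, $X\succeq\rho\vartheta RR^T$, and $\|g\|u/c=R\hat g-\hat g$ with $\hat g=g/\|g\|$. Therefore, for $t\ge4$,

$$\|w\|_*\le\rho^{-1/2}+(1+2\kappa^{3/2})\sqrt\vartheta\,\omega^{-t/2}\le4\rho^{-1/2}.$$

Since $\log_\omega(33/\rho)\le C\eta$, the two bounds and Lemma 3.1(a) give (i).

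(ii) $\Gamma\sqsubseteq B+1$ and $\Gamma\sqsubseteq\Phi+h_{q+1}-h_q$.

The first estimate follows from Lemma 3.1(d). From $F=F_1-ub^T$ and (i) we also have $\Gamma\sqsubseteq A+h_{q+1}$. The second estimate follows, because $B\le A$ and $\min\{1,h_{q+1}\}=h_{q+1}-h_q$.

(iii) $\Phi_+\sqsubseteq\Gamma+\Lambda_\ell$.

By (3.6), $A_+\sqsubseteq\Gamma+h_{\ell+1}$. Moreover, $\Pi_{u_+}R_+=\Pi_{u_+}$ and

$$u_+^TG_+^{-1}u_+\le u_+^TQ_+^{-1}u_+=\omega^{-\ell}.$$

So Lemma 3.1(b) gives $B_+\le\Gamma-h_\ell$, and (iii) follows.

(iv) $A_+\sqsubseteq A+h_{\lambda+1}-h_\lambda-h_q$.

The difference $R_+F-F_1=(cd_+/\gamma-u)b^T$ has rank at most one and norm at most $2\omega^{(\lambda+1)/2}$. By (i), $A_+\sqsubseteq A+h_{\lambda+1}$.

For $Y\succ0$, write $Y^\circ=Y-Yg_+g_+^TY/(g_+^TYg_+)$. The map $Y\mapsto Y^\circ$ is monotone, since $w^TY^\circ w=\min_r(w-rg_+)^TY(w-rg_+)$. The matrix $R_+G_+R_+^T$ equals $G_+^\circ$ plus a semidefinite matrix of rank at most one, and

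$$R_+G_+R_+^T\preceq\omega R_+Q_+R_+^T=\omega Q_+^\circ\preceq\omega G_+^\circ.$$

Thus $(I+\omega^{-t}G_+^\circ)^{-1}(I+\omega^{-t}R_+G_+R_+^T)$ has at most one eigenvalue different from $1$, and that eigenvalue is at most $\omega$. Consequently, $A_+\le\Psi(G_+^\circ)+1$.

Next, $G_+^\circ=F_1\Pi_{b/\|b\|}F_1^T$. Also, $b=F_1^Tv-F^Tv$, and $\|F^Tv\|=\sqrt\vartheta\,\|v\|$ because $P^Tv=0$. Hence, for $t\ge4$,

$$b^T(I+\omega^{-t}F_1^TF_1)^{-1}b\le(\omega^{t/2}+\sqrt\vartheta)^2\kappa\le\omega^{t+1}.$$

Lemma 3.1(b), applied to $F_1^TF_1$, gives $\Psi(G_+^\circ)\le\Psi(F_1F_1^T)-h_q$. So $A_+\sqsubseteq A+1-h_q$. Since $\min\{h_{\lambda+1},1-h_q\}=h_{\lambda+1}-h_\lambda-h_q$, this proves (iv).

*Step 4: integration.* Let $\Delta=A_+-A+\varphi(\Phi_+-\Phi)$. We integrate over $\mathbb R$ against $(\ln a)^2a^t\,dt$. The integral of $h_r$ is $a^r$.

Suppose first that $q\le\ell$. By (ii)–(iv),

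$$\Delta\sqsubseteq h_{\ell+1}-h_\ell-h_q+\varphi(h_{q+1}-h_q+\Lambda_\ell).$$

Since $\varphi^2=\varphi+1$, the integral of the right side is

$$a^\ell\big[a-1+\varphi(a-2)\big]+a^q\big[\varphi(a-1)-1\big]\le-(\varphi-a)a^\lambda.$$

Suppose next that $q>\ell$. Then (iv) reads $A_+-A\sqsubseteq\Lambda_q$. At points where $\Phi=A$, the same bound holds for $\Phi_+-\Phi$. At points where $\Phi=B+1$, estimates (ii) and (iii) bound $\Phi_+-\Phi$ by $\Lambda_\ell$, up to the error in (3.7). Now

$$\max\{\Lambda_q,\Lambda_\ell\}\le\max\{\Lambda_q,0\}+\Lambda_\ell=\Lambda_q+h_{q-1}+\Lambda_\ell,$$

because $\Lambda_\ell\ge\min\{0,\Lambda_q\}$. Thus

$$\Delta\sqsubseteq\Lambda_q+\varphi(\Lambda_q+h_{q-1}+\Lambda_\ell).$$

The integral of the right side is

$$a^q\big[a-2+\varphi(a-2+a^{-1})\big]+\varphi a^\ell(a-2)\le-(\varphi-a)a^\lambda,$$

since the bracket vanishes at $a=\varphi$ and $a+a^{-1}$ is increasing for $a>1$.

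In both cases the bounding function is Lipschitz with an absolute constant. So replacing $t$ by $\max\{t,4\}$ changes its integral by at most $C$. The error in (3.7) contributes at most $C_1\eta a^\lambda+C$, with $C_1$ absolute. Choose

$$a=\varphi-C_1\eta,$$

which is at least $3/2$ for large $m$. Then $\Theta_+\le\Theta(X,u)+C$, and (3.5) follows.

*Step 5: conclusion.* We have $\Theta_0\le C$, since $\|R_0G_0R_0^T\|\le\omega$ and $n\le\omega^2$. For every $k$,

$$R_kG_kR_k^T\preceq\omega R_kQ_kR_k^T\preceq\omega Q_k\preceq\omega^{m+1}I,$$

so $\Theta_k\le Cm^3a^m$. Iterating (3.5) from $k_0$ gives

$$\Theta_N\le Cm^3a^{m-\eta m^2}+Cm/\eta\le Cm\ln m.$$

If $\|R_NG_NR_N^T\|=\omega^r$, then $\Psi(R_NG_NR_N^T)\ge h_r$, and hence $\Theta_N\ge a^r-C$. Since $\varphi-a=O(1/\ln m)$,

$$r\le\log_a(Cm\ln m)\le E(m)+C.$$

By (3.2), (3.3) and $P_NR_N=P_N$,

$$\|Q_{N+1}\|\le\kappa\|R_NG_NR_N^T\|+\vartheta\le\omega^{E(m)+C}.$$

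Finally, $\eta E(m)=O(1)$, so the power $1/(1-\eta)$ in the definition of $\omega$ only changes $C$. □

Theorems 2.5 and 3.2 prove (1.7). Thus the bound on the smallest eigenvalue in [4] extends to $m$ updates with a fixed power of $\kappa$, but the accompanying bound on the largest eigenvalue does not. The exponent $m$ in [14] can be replaced by $E(m)+O(1)$ along the runs of Theorem 3.2, and under scaling (1.4) it can be lowered further only by a bounded amount. We have not optimized $C$, so the improvement over $\kappa^m$ is a statement about large $m$.

The same exponent governs the worst-case cost of one line search. The first inequality in (1.5) holds whenever $\alpha_k\le2(1-\delta)/(L\|Q_k\|)$. At the iterate of Theorem 2.5, uniform convexity shows that every steplength that does not increase $f$ satisfies

$$\alpha\le\frac{2|g_k^Td_k|}{\mu\|d_k\|^2}\le\frac{2\|g_k\|^2}{\mu\,g_k^TQ_kg_k}\le\frac2{c_m}\,\kappa^{C-E(m)}.$$

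So, over the iterates of runs satisfying (1.2)–(1.5) with $\delta\le1/2$, the largest number of halvings of the unit step needed to obtain sufficient decrease is $(E(m)+O(1))\log_2\kappa$, for fixed $m$ and large $\kappa$.

Theorem 3.2 also covers the common scaling $\theta_k=s_{k-1}^Ty_{k-1}/\|y_{k-1}\|^2$. For this scaling we obtain a weaker lower bound. In the proof of Theorem 2.5, take $i=j$ in every merge. Replace the episode of the merge by one step with gradient $\zeta$ and displacement $-p$, followed by two fillers. The preceding filler still gives $\theta_\tau=1$, and (2.6) holds because $\zeta^Tp=1$, $\|p\|\lesssim1$ and $\|\zeta\|\lesssim z$. Step 4 holds with $T=I-p\zeta^T$ and $S=pp^T$. The tree now has $2^J$ vertices, so $m\ge15\cdot2^J$ suffices. The exponent for this scaling therefore lies between $\log_2m-O(1)$ and $E(m)+O(1)$. We do not determine it more precisely.

## References

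[1] N. Andrei, Scaled conjugate gradient algorithms for unconstrained optimization, *Comput. Optim. Appl.* 38 (2007) 401–416.

[2] N. Andrei, Scaled memoryless BFGS preconditioned conjugate gradient algorithm for unconstrained optimization, *Optim. Methods Softw.* 22 (2007) 561–571.

[3] S. Babaie-Kafaki, A note on the global convergence theorem of the scaled conjugate gradient algorithms proposed by Andrei, *Comput. Optim. Appl.* 52 (2012) 409–414.

[4] S. Babaie-Kafaki, A new proof for the sufficient descent condition of Andrei's scaled conjugate gradient algorithms, *Pac. J. Optim.* 9 (2013) 23–28.

[5] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989) 727–739.

[6] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

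[7] R.M. Gower, D. Goldfarb and P. Richtárik, Stochastic block BFGS: squeezing more curvature out of data, arXiv:1603.09649.

[8] D. Li, Two-sided L-BFGS: safeguarded quasi-Newton optimization with convergence rates for ill-conditioned problems, arXiv:2612.36017.

[9] D.C. Liu and J. Nocedal, On the limited memory BFGS method for large scale optimization, *Math. Program.* 45 (1989) 503–528.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[11] J. Nocedal, Updating quasi-Newton matrices with limited storage, *Math. Comp.* 35 (1980) 773–782.

[12] D.F. Shanno, Conjugate gradient methods with inexact searches, *Math. Oper. Res.* 3 (1978) 244–256.

[13] A.B. Taylor, J.M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017) 307–345.

[14] R. Zhao, W.B. Haskell and V.Y.F. Tan, Stochastic L-BFGS: improved convergence rates and practical acceleration strategies, arXiv:1704.00116.
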